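# Subexponential Formulations for the Benders-like Cuts of the Collapsed k-Core Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

The Collapsed $k$-Core Problem asks for $b$ nodes of a graph whose deletion leaves the smallest $k$-core. Cerulli, Serra, Sorgente, Archetti and Ljubić formulate it with one Benders-like cut for each induced subgraph of minimum degree at least $k$. We ask how large a formulation must be for its linear relaxation to imply all these cuts at once.

For every fixed $k\ge3$, the answer depends sharply on whether a small violation is tolerated. Implying the cuts exactly can require $2^{\Omega(n/\log^2 n)}$ inequalities on graphs with $n$ nodes. With any inverse-polynomial tolerance, an explicit lifting of the time-dependent model implies them with only $2^{O(\sqrt n\log^{3/2}n)}$ variables and constraints. The square root is optimal: size $2^{\Omega(\sqrt n)}$ is necessary for every fixed tolerance below one. For $k\le2$, polynomial size suffices with no tolerance.

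## 1 Introduction

Suppose that each user of a social network stays only while at least $k$ of her neighbors do. The departure of a few users, called *collapsers*, then starts a cascade, and the users who survive it form the $k$-core of the remaining graph. The Collapsed $k$-Core Problem asks for the $b$ collapsers that leave the fewest survivors.

Cerulli et al. (2023) gave the first mathematical programming models of this problem. Their Time-Dependent Model follows the cascade round by round. Their Sparse Model keeps only a binary variable $w_i$ for each potential collapser and an objective variable $z$, linked by the Benders-like cuts

$$z\ \ge\ |K|\Big(1-\sum_{i\in K}w_i\Big). \tag{1}$$

Here $K$ ranges over all node sets inducing a subgraph of minimum degree at least $k$. A tightened form of (1) was the most effective family of inequalities in their experiments. However, the family is exponentially large, and they separate it only at integer points.

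Exponential families can often be replaced by additional variables, as when cut constraints are replaced by flows. We ask what such a replacement costs for (1). The new relaxation may be stronger than that of the Sparse Model, so the question is not one of describing a given polyhedron. We also allow the constant $1$ in (1) to be lowered to $1-\delta$. A tolerance $\delta<1/n$ keeps the integer model exact and costs less than one unit in the relaxation bound.

**Contributions.** For fixed $k\ge3$, we prove the following bounds on the worst-case size of the smallest such formulation. In the table, $c>0$ and $\delta_0<1$ are arbitrary constants.

| Tolerance | Lower bound | Upper bound |
|---|---|---|
| $n^{-c}\le\delta\le\delta_0$ | $2^{\Omega(\sqrt n)}$ (Theorem 3) | $2^{O(\sqrt n\log^{3/2}n)}$ (Corollary 1) |
| $\delta=0$ | $2^{\Omega(n/\log^2n)}$ (Theorem 4) | $2^n$ (enumeration) |

In both rows, the exponent is determined up to logarithmic factors. Thus a tolerance as small as $n^{-100}$ brings it down from almost $n$ to about $\sqrt n$. The lower bounds allow arbitrary auxiliary variables and real coefficients, and hold on graphs of maximum degree at most $k+2$. The assumption $k\ge3$ is necessary (Theorem 2).

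Section 2 discusses related work, and Section 3 makes the question precise. Section 4 constructs the formulations, Section 5 proves the lower bounds, and Section 6 concludes.

## 2 Literature Review

The Collapsed $k$-Core Problem is due to Zhang et al. (2017). Luo et al. (2021) show that its parameterized complexity changes between $k=2$ and $k=3$. Anderson and Mayr (1984) simulate monotone circuits by $k$-cores for $k\ge3$, and our Lemma 2 is a variant of that simulation. To our knowledge, the size needed to imply (1) has not been determined.

Bazzi et al. (2017) ask the analogous question for knapsack cover inequalities, and imply them approximately in quasi-polynomial size. Fiorini et al. (2021) obtain relaxations satisfying all covering inequalities of a monotone $0/1$-set, with size polynomial in that of a monotone formula for the set. Both works build on a connection found by Hrubeš (2012) and Göös et al. (2018). They require shallow circuits or small formulas, whereas a cascade can last a linear number of rounds. We use instead the sampling idea in the local search algorithm of Aldous (1983), and show that it can be carried out within a linear relaxation.

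The closest lower bound is that of Fleming et al. (2022), who separate extension complexity from monotone circuit size. In our terms, they compare $\delta=0$ with $\delta$ arbitrarily close to $1$, through lifting theorems that enlarge the instance polynomially. Theorem 4 follows their idea of extracting an algebraic obstruction from an exact representation, and reaches a nearly linear exponent. Corollary 1 shows that the exponent already drops at inverse-polynomial $\delta$.

Göös and Pitassi (2018) prove a square-root communication bound for a related search problem, which does not by itself bound formulation size. The counting in Theorem 3 is in the spirit of Rothvoß (2017) and Göös et al. (2018). Pelleriti and Pokutta (2026) recently obtained $2^{\Omega(n)}$ bounds for several other problems that survive a constant tolerance. Corollary 1 rules out such a bound for (1).

## 3 Notations

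Let $G=(V,E)$ have $n$ nodes, and let $k<n$. A *$k$-subcore* is a possibly empty set $K\subseteq V$ in which every node has at least $k$ neighbors. Let $\mathcal K$ be the family of $k$-subcores. Their union is the $k$-core $C_k(G)$.

We write $\Omega$ for the family of $b$-subsets of $V$, $\chi^W$ for the incidence vector of $W$, and $w(K)=\sum_{i\in K}w_i$. The bracket $[\cdot]$ is $1$ if the enclosed statement holds and $0$ otherwise.

**Definition 1.** Let $0\le\delta<1$. A *$\delta$-strong formulation* of $(G,k,b)$ is a system of linear equations and inequalities in $w$, $z$ and auxiliary real variables, whose projection onto $(w,z)$:

1. contains $(\chi^W,|C_k(G\setminus W)|)$ for every $W\in\Omega$;
2. satisfies $z\ge|K|(1-\delta-w(K))$ for every $K\in\mathcal K$.

Its *size* is its number of inequalities.

We may always add $0\le w\le1$ and $w(V)=b$. For $\delta<1/n$, requiring $w$ and $z$ to be integer then gives an exact model. The Sparse Model also contains the no-good cuts $z\ge|C_k(G\setminus W)|(w(W)-b+1)$, but these follow from (1) with $K=C_k(G\setminus W)$. Hence every feasible $(w,z)$ yields a point $(w,z+\delta n)$ of the linear relaxation of the Sparse Model.

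Define the slack matrix

$$S_\delta(K,W)=|C_k(G\setminus W)|+|K|\big(|K\cap W|-1+\delta\big),\qquad K\in\mathcal K,\ W\in\Omega .$$

Its *nonnegative rank* is the least number of nonnegative rank-one matrices that sum to it. We recall the factorization theorem of Yannakakis (1991), in the form for relaxations given by Braun et al. (2015).

**Lemma 1.** *If there is a $\delta$-strong formulation of size $s$, then $S_\delta$ has nonnegative rank at most $s+1$. If $S_\delta$ has nonnegative rank $s$, then there is a $\delta$-strong formulation of size $s$.*

*Proof.* By Farkas' lemma, on the feasible set the slack of each implied cut is a nonnegative combination of the $s$ inequality slacks and the constant $1$. Evaluate this identity at a feasible point for each $W$.

Conversely, given $S_\delta(K,W)=\sum_j\varphi_j(K)\psi_j(W)$, take variables $x_j\ge0$ and the equations $z-|K|(1-\delta-w(K))=\sum_j\varphi_j(K)x_j$ for all $K$. ∎

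## 4 Formulations implying the Benders-like cuts

### 4.1 Lifted Time-Dependent Formulation

A cascade gives each node a *leaving time* in $\mathcal T=\{0,1,\dots,n,\infty\}$. Collapsers have time $0$, nodes deleted in round $t$ have time $t$, and survivors have time $\infty$.

For $U\subseteq V$, call $\tau\in\mathcal T^U$ *admissible* if no $i\in U$ with $0<\tau_i<\infty$ has $k$ neighbors $j\in U$ with $\tau_j\ge\tau_i$. Every restriction of the leaving times of a cascade is admissible.

Following the lifting principle of Sherali and Adams (1990), we fix a level $\ell$ and introduce a variable $p_{U,\tau}\ge0$ for every $|U|\le\ell$ and $\tau\in\mathcal T^U$. It indicates that the nodes of $U$ leave at times $\tau$. The formulation is

$$\begin{aligned}
\min\ \ & z\\
\text{s.t. }\ & p_{\emptyset}=1,\\
&p_{U,\tau}=\sum_{t\in\mathcal T}p_{U\cup\{i\},(\tau,t)} &&|U|<\ell,\ \tau\in\mathcal T^U,\ i\notin U,\\
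&p_{U,\tau}=0 &&\tau\text{ not admissible},\\
&w_i=p_{\{i\},0},\quad y_i=p_{\{i\},\infty} &&i\in V,\\
&w(V)=b,\quad z\ge\sum_{i\in V}y_i .
\end{aligned}\tag{2}$$

It has $n^{O(\ell)}$ variables and constraints. Every $W\in\Omega$ gives a feasible point with $w=\chi^W$ and $z=|C_k(G\setminus W)|$.

Cut (1) is valid because the first node of $K$ to leave must be a collapser. Tracing a departure back to a collapser may take $|K|$ steps. However, a walk that starts from the earliest of about $\sqrt n$ random nodes is unlikely to last much more than $\sqrt n$ steps. We now show that this reasoning applies to fractional points of (2).

**Theorem 1.** *Let $r,q\ge1$ be integers, and let $\ell\ge2(r+kq+1)$. Every feasible point of (2) satisfies*

$$y_v+w(K)\ \ge\ 1-(r+1)e^{-q(r-1)/n}\qquad\text{for all }K\in\mathcal K,\ v\in K .$$

*Proof.* An *inspection* is a deterministic decision tree that reads leaving times one node at a time. Each leaf is described by the pair $(U,\tau)$ that has been read, and we give it mass $p_{U,\tau}$. If the depth is at most $\ell$, the equations of (2) make these masses a probability distribution. We use the following comparison rule.

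> Suppose two inspections have depth at most $\ell/2$, and an outcome of the first implies an outcome of the second for every vector in $\mathcal T^V$. Then the mass of the former outcome is at most that of the latter.

Indeed, running the inspections consecutively gives the same leaves in either order, namely the unions of compatible leaves. By (2), each leaf of either inspection has the total mass of the combined leaves extending it. Both outcomes are therefore events in one probability space, and the first is contained in the second.

For every node of $K$, fix an ordered list of $k$ neighbors in $K$. The *walk from $i\in K$* is the following inspection. It reads $\tau_i$ and stops if $\tau_i=\infty$. Otherwise it repeats these steps, starting at $i$:

- If the current node has time $0$, stop there.
- Otherwise, read the times of its $k$ listed neighbors and move to the first one with a strictly smaller time.

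If no such neighbor exists, the walk stops at an inadmissible leaf, which has mass zero. After $q$ moves, the walk stops and is called *long*. It reads at most $kq+1$ nodes.

Put $v_0=v$, and fix $v_1,\dots,v_r\in K$. Consider the inspection that reads these $r+1$ nodes, takes the first index $j$ minimizing $\tau_{v_j}$, and runs the walk from $v_j$. Its leaves of positive mass are of three kinds.

1. All of $v_0,\dots,v_r$ have time $\infty$. By the comparison rule, this has mass at most $y_v$.
2. The walk stops at a node $i\in K$ of time $0$. This has mass at most $w_i$ for each $i$, hence at most $w(K)$ in total.
3. The walk is long. The $q$ distinct nodes to which it moves are then earlier than all of $v_0,\dots,v_r$, so none of them is among these nodes.

Let $\varepsilon_j$ be the mass, in the walk from $v_j$ alone, of the long leaves whose $q$ new nodes avoid $v_0,\dots,v_r$. By the comparison rule, the third kind has mass at most $\sum_j\varepsilon_j$. Thus

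$$1\le y_v+w(K)+\sum_{j=0}^r\varepsilon_j .$$

Now choose $v_1,\dots,v_r$ independently and uniformly from $K$. Given $v_j$, the leaves and masses of its walk are fixed, and at least $r-1$ other nodes remain independent and uniform. They avoid a given set of $q$ nodes of $K$ with probability at most $(1-q/|K|)^{r-1}$. Hence $\mathbb E\,\varepsilon_j\le e^{-q(r-1)/n}$, and averaging proves the theorem. ∎

**Corollary 1.** *For $0<\delta<1$, formulation (2) is $\delta$-strong at a level $\ell=O\big(\sqrt{kn\log(n/\delta)}\big)$. Its size is then $n^{O(\sqrt{kn\log(n/\delta)})}$.*

*Proof.* Take $q=\lceil\sqrt{(n/k)\ln(n/\delta)}\rceil$, $r=kq+1$ and $\ell=4r$. If $r<n$, the error in Theorem 1 is at most $(r+1)\delta/n\le\delta$. Otherwise $\ell>n$, so (2) coincides with all its higher levels, and the error can be taken arbitrarily small. In either case, sum over $v\in K$. ∎

In particular, for fixed $k$, solving (2) with $\delta=n^{-2}$ takes time $2^{O(\sqrt n\log^{3/2}n)}$. It gives a valid lower bound that is at least the relaxation bound of the complete Sparse Model minus $1/n$.

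### 4.2 Cuts tightened by the combinatorial lower bound

Let $M=C_{k+b}(G)$ and $m=|M|-b$. Cerulli et al. observe that nodes of $M$ leave only as collapsers. For $|K|>m$, they tighten (1) to

$$z\ge m+(|K|-m)(1-w(K)). \tag{3}$$

Add to (2) the valid equations $y_v=1-w_v$ for $v\in M$. At the level of Corollary 1, the result implies every cut (3) up to $\delta n$.

To see this, note that

$$z\ge m+(b-w(M))+\sum_{v\in K\setminus M}y_v\ge m,$$

which settles the case $w(K)\ge1$. Otherwise, put $c=b-|M\setminus K|$, so that $|K|-m=|K\setminus M|+c$. Since $c$ is an integer,

$$b-w(M)\ge\max\{0,c-w(K)\}\ge c(1-w(K)).$$

The claim now follows from $y_v\ge1-\delta-w(K)$ for $v\in K$.

### 4.3 Compact formulation for $k\le2$

For $k\le2$, the nodes that follow the collapsers form a forest, and no tolerance is needed. The rooting argument below is modeled on the spanning tree formulation of Martin (1991).

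**Theorem 2.** *For $k\le2$, every instance has a $0$-strong formulation of polynomial size.*

*Proof.* Write $C=C_k(G\setminus W)$. Then

$$S_0(K,W)=|C\setminus K|+\sum_{v\in K\cap C}|K\cap W|+\sum_{v\in K\setminus C}\big(|K\cap W|-1\big).$$

The first two terms have nonnegative rank at most $n$ and $n^2$. By Lemma 1, it suffices to fix $v$ and bound the nonnegative rank of $|K\cap W|-1$ on the rows with $v\in K$ and the columns with $v\notin C$. We may split rows and columns into polynomially many classes and treat each pair of classes separately.

If $v\in W$, the entry is $\sum_{u\ne v}[u\in K][u\in W]$. If $v\notin W$ and $k=1$, all neighbors of $v$ are in $W$. We then split the rows by the first neighbor of $v$ in $K$, and use that node in place of $v$.

Now let $v\notin W$ and $k=2$. Let $T$ be the component of $v$ in $G\setminus(W\cup C)$. By maximality of $C$, it is a tree with at most one edge $e$ to $C$. All other edges leaving $T$ end in $W$. Split the columns by $e$ and its end in $C$, with one more class for the case where $e$ does not exist.

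Consider the component of $v$ in $G[K]-e$. If it contains a cycle, choose one, a node $x$ on it, and a path from $v$ to $x$ in the component. Otherwise the component is a tree whose leaves are the two ends of $e$. In that case, choose the path from $v$ to the end $x$ in $C$.

Split the rows by $x$ and the columns by whether $x\in T$. If $x\notin T$, use the path, oriented from $v$. If $x\in T$, use the cycle, with a fixed orientation. An *exit* is an arc of this path or cycle that leaves $T$. The exits end at distinct nodes of $K\cap W$. The number of exits minus one equals:

- for the path, the number of its arcs entering $T$;
- for the cycle, with $T$ rooted at $x$, the number of its nodes in $T\setminus\{x\}$ whose parent edge is not on the cycle. These are the top nodes of the segments of the cycle in $T$ other than the segment containing $x$.

Thus $|K\cap W|-1$ is this count plus the number of nodes of $K\cap W$ at which no exit ends. Both counts are sums, over nodes and ordered pairs of nodes, of a condition on $K$ times a condition on $W$. Their nonnegative rank is therefore $O(n^2)$. ∎

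## 5 Lower bounds on the formulation size

Throughout this section, $k\ge3$ is fixed.

### 5.1 From acyclic digraphs to instances

Consider a finite set of *items*, with rules of the form "$a$ requires one of $a_1,\dots,a_j$", where $j\ge1$ and the items in a rule are distinct. A set of items is *closed* if it satisfies every rule. The *length* of the system is the number of items plus the total length of the rules.

**Lemma 2.** *For every system of length $L$, there is a graph with $O(L)$ nodes, maximum degree at most $k+2$, and a distinct marked node for each item, such that the sets of items marked in nonempty $k$-subcores are exactly the nonempty closed sets.*

*Proof.* Replace a rule with $j>2$ by "$a$ requires one of $a_1,a'$" and "$a'$ requires one of $a_2,\dots,a_j$", where $a'$ is a new item. The nonempty closed sets of the new system restrict to exactly those of the old one. We may therefore assume $j\le2$.

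A *bead* is the complete bipartite graph on $\{l_1,\dots,l_k\}$ and $\{r_1,\dots,r_k\}$, minus the edge $l_1r_1$. Represent each item by a ring of at least two beads, joining $r_1$ of each bead to $l_1$ of the next. The ring is $k$-regular. Mark one of its nodes, and make it long enough to reserve a separate bead for each rule involving the item.

For each rule, delete $l_2r_2$ in the bead reserved in the ring of $a$. Join both its ends to the node $l_2$ of the bead reserved in the ring of each $a_i$. Call the ends of the new edges *ports*.

The non-ports of a ring have degree exactly $k$, and they induce a connected subgraph because $k\ge3$. A port has at most two neighbors outside its ring, and all its neighbors inside the ring are non-ports. Consequently, a subcore meeting a ring contains a non-port, and hence the whole ring.

The only nodes with fewer than $k$ neighbors in their own ring are the ends of the deleted edges $l_2r_2$, which have $k-1$. So a union of rings is a subcore exactly when its items form a closed set. ∎

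For a finite set $I$, a *pattern* is a pair $\pi=(A,Q)$ of disjoint subsets of $I$. Its size is $|\pi|=|A|+|Q|$, and we view it as the function $\pi(Z)=[A\subseteq Z,\ Q\cap Z=\emptyset]$.

The next lemma converts rank-one matrices into patterns. Statements of this kind go back to Göös et al. (2016) and Kothari et al. (2022), where they are approximate and use an encoding of polynomial size. We use the lemma only as a tool and claim no priority for it. We give a proof because we need an exact identity and an encoding of constant size.

The encoding is the pattern matrix gadget of Sherstov (2011):

$$X=\{1,\dots,289\}\times\{0,1\},\qquad Y=\{0,1\}^{289},\qquad g((p,c),\eta)=c\oplus\eta_p .$$

Norms below are $L^2$ norms for uniform probability measures.

**Lemma 3.** *There are distributions $\mu_0,\mu_1$ on $X\times Y$, with $g=c$ on the support of $\mu_c$, that have the following property. For $Z\subseteq I$, draw the pairs $(\xi_u,\eta_u)$, $u\in I$, independently from $\mu_{[u\in Z]}$. For all nonnegative functions $\varphi$ on $X^I$ and $\psi$ on $Y^I$, there are $\lambda_\pi\ge0$ such that*

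$$\mathbb E\,\varphi(\xi)\psi(\eta)=\sum_\pi\lambda_\pi\pi(Z)\ \text{ for all }Z,\qquad \sum_\pi4^{|\pi|}\lambda_\pi\le\tfrac12\big(\|\varphi\|^2+\|\psi\|^2\big).$$

*Proof.* Divide the $289$ positions into $17$ groups of $17$. Form a set $P$ by independently choosing a uniform position from each group, and choose independent uniform bits $\sigma_p$, $p\in P$. For $i\in\{0,1\}$, put

$$X_i=\{(p,\sigma_p\oplus i):p\in P\},\qquad Y_i=\{\eta:\eta_p=\sigma_p\oplus i\text{ for all }p\in P\}.$$

To sample $\mu_c$, choose $(P,\sigma)$, a uniform bit $i$, and a uniform element of $X_i\times Y_{i\oplus c}$. Then $g=c$.

If $f$ has mean zero on $X$, its average over $X_i$ has expectation zero and second moment at most $\|f\|^2/17$, because it averages $17$ independent samples, one per group. The same holds for $Y$ and $Y_i$. There the second moment is $\sum_{J\ne\emptyset}\hat f(J)^2\Pr[J\subseteq P]$ by the Fourier expansion, and each probability is at most $1/17$.

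We argue by induction on $|I|$. The case $I=\emptyset$ is the inequality $\varphi\psi\le(\varphi^2+\psi^2)/2$.

Otherwise, fix $u\in I$ and condition on $(P,\sigma)$ in coordinate $u$. Let $\varphi_i$ and $\psi_i$ be the averages of $\varphi$ and $\psi$ over $X_i$ and $Y_i$ in that coordinate. Put $\bar\varphi=(\varphi_0+\varphi_1)/2$ and $\alpha=(\varphi_0-\varphi_1)/2$, and define $\bar\psi$ and $\beta$ likewise. Averaging $\varphi\psi$ over coordinate $u$ gives $\bar\varphi\bar\psi+(-1)^{[u\in Z]}\alpha\beta$. In terms of positive and negative parts, this equals

$$\begin{aligned}&\tfrac12(\bar\varphi+|\alpha|)(\bar\psi-|\beta|)+\tfrac12(\bar\varphi-|\alpha|)(\bar\psi+|\beta|)\\&\quad+2[u\notin Z](\alpha^+\beta^++\alpha^-\beta^-)+2[u\in Z](\alpha^+\beta^-+\alpha^-\beta^+).\end{aligned}$$

All factors are nonnegative, since $|\alpha|\le\bar\varphi$ and $|\beta|\le\bar\psi$. Apply the induction hypothesis to the six products. The last four add one element to each pattern, which multiplies its weight by $4$. The total weight is thus at most

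$$\tfrac12\big(\|\bar\varphi\|^2+17\|\alpha\|^2\big)+\tfrac12\big(\|\bar\psi\|^2+17\|\beta\|^2\big).$$

Let $\varphi^*$ be the average of $\varphi$ over all of $X$ in coordinate $u$, and let $\Delta=\|\varphi\|^2-\|\varphi^*\|^2$. Over the choice of $(P,\sigma)$, we have $\mathbb E\varphi_i=\varphi^*$ and $\mathbb E\|\varphi_i-\varphi^*\|^2\le\Delta/17$. Hence $\mathbb E\|\alpha\|^2\le\Delta/17$, and

$$\mathbb E\big(\|\bar\varphi\|^2+\|\alpha\|^2\big)=\tfrac12\mathbb E\big(\|\varphi_0\|^2+\|\varphi_1\|^2\big)\le\|\varphi^*\|^2+\Delta/17 .$$

It follows that $\mathbb E(\|\bar\varphi\|^2+17\|\alpha\|^2)\le\|\varphi\|^2$. The same holds for $\psi$, and averaging over $(P,\sigma)$ completes the induction. ∎

Let $H$ be an acyclic digraph with $N$ nodes, each with at most three children, and with a distinguished *root* $\rho$ that has no parent. Let $I$ be the set of its other nodes. For a node set $Z\ni\rho$, a *dead end* is a node of $Z$ with no child in $Z$. Let $D(Z)\ge1$ be the number of dead ends.

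**Lemma 4.** *There is an instance $(G,k,b)$ with $O(N)$ nodes and maximum degree at most $k+2$ that has the following property. If it admits a $\delta$-strong formulation of size $s$, then there are $\lambda_\pi\ge0$ with*

$$D(Z)-1+\delta=\sum_\pi\lambda_\pi\pi(Z)\ \text{ for all }Z\ni\rho,\qquad\sum_\pi4^{|\pi|}\lambda_\pi\le(s+1)N. \tag{4}$$

*Proof.* For a node $u$, let $I_u$ consist of $u$ and its children, excluding $\rho$. Take the items $(u,\gamma)$ with $\gamma\in X^{I_u}$, and the following rules:

- for each child $v$ of $u$, the item $(u,\gamma)$ requires one of the items $(v,\gamma')$ with $\gamma'_v=\gamma_v$;
- for $u\ne\rho$, the item $(u,\gamma)$ requires one of the items $(\rho,\gamma')$.

This system has length $O(N)$. Let $G$ be the graph given by Lemma 2.

For $\xi\in X^I$ and $\eta\in Y^I$, put $Z(\xi,\eta)=\{\rho\}\cup\{u:g(\xi_u,\eta_u)=1\}$. The items $(u,\xi|_{I_u})$ form a closed set; let $K_\xi$ be a corresponding subcore. Let $W_\eta$ contain the marked node of $(u,\gamma)$ whenever $u$ is a dead end of $Z(\xi,\eta)$ for the vectors $\xi$ extending $\gamma$. Then

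$$|K_\xi\cap W_\eta|=D(Z(\xi,\eta)).$$

For any fixed second argument, $g$ equals $1$ on exactly half of $X$. Hence $|W_\eta|$ does not depend on $\eta$, and we take it as $b$.

We claim that $C_k(G\setminus W_\eta)$ is empty. Otherwise, its items form a nonempty closed set, which contains an item at $\rho$. Call $(u,\gamma)$ *active* if $u=\rho$ or $g(\gamma_u,\eta_u)=1$. If the marked node of an active item is not in $W_\eta$, then $u$ has a child $v$ with $g(\gamma_v,\eta_v)=1$. The first rule then supplies an active item at $v$ in the closed set. Repeating this gives an infinite path in $H$, a contradiction.

Therefore $S_\delta(K_\xi,W_\eta)/|K_\xi|=D(Z(\xi,\eta))-1+\delta$. By Lemma 1, this is a sum of $s+1$ nonnegative products $\varphi_j(\xi)\psi_j(\eta)$. Each product is at most $N$, so we can rescale its factors to be at most $\sqrt N$. Under the distribution of Lemma 3 we have $Z(\xi,\eta)=Z$, and applying that lemma to each product gives (4). ∎

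Both lower bounds use the *shift network* $B(h,L)$. It has layers $0,\dots,L$, each a copy of $\{0,1\}^h$. The children of $c_1\dots c_h$ are $c_2\dots c_h0$ and $c_2\dots c_h1$ in the next layer.

### 5.2 Lower bound for any fixed tolerance

**Theorem 3.** *For every fixed $\delta<1$, there are instances with at most $n$ nodes and maximum degree at most $k+2$ whose $\delta$-strong formulations all have size $2^{\Omega(\sqrt n)}$.*

*Proof.* Put $\theta=(1-\delta)/16$. Let $t$ be large, and let $h$ be the least integer with $2^h\ge t/\theta$, so that $h\le t/2$. Apply Lemma 4 to $H=B(h,5t)$, rooted at the node $0^h$ of layer $0$. Here $N=O(t^2)$.

A string of $5t$ bits defines a path from the root to the last layer. Its node in layer $j$ is the window of $h$ bits ending at position $j$, padded with initial zeros.

*Six random paths.* Choose independent uniform integers $t_1\in(0,t]$, $t_2\in(t,2t]$ and $t_3\in(3t,4t]$. Choose a uniform string $x^2$. Let $x^1$ copy its first $t_1$ bits, let $x^3$ copy its first $t_2$ bits, and complete both with fresh random bits. Let $P_1,P_2,P_3$ be the corresponding paths. In each layer beyond $3t$, their three nodes are independent and uniform.

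For $i\in\{1,2,3\}$, let $a<c$ be the other two indices. Let $R_i$ be the path whose string follows $x^a$ through position $t_3$, has $h$ fresh bits next, and follows $x^i$ afterwards. It ends at the same node as $P_i$. Define

$$F_i=P_a\cup P_c,\qquad Z_i=P_i\cup R_i\cup(P_a\cap P_c),$$

and let $U$ be the union of all six paths. Then

$$D(U)\le3,\qquad\mathbb E\,D(F_i)=2-2^{-h}\ge2-\theta,\qquad\mathbb E\,D(Z_i)\le1+2\theta. \tag{5}$$

For the last bound, note that $P_i\cup R_i$ has one dead end and contains $P_a$ through layer $3t$. The expected number of later nodes in $P_a\cap P_c$ is $2t\,2^{-h}\le2\theta$, and each adds at most one dead end.

*The nodes outside $F_i$ are rarely used.* Condition on the two strings defining $F_i$, and fix a node $v\notin F_i$. We claim that $\Pr[v\in U]\le8/t$.

The string $x^i$ copies one of the two given strings up to a time that is uniform among $t$ values, and is fresh afterwards. This is immediate for $i=1,3$. For $i=2$, it follows because exchanging $x^2$ and $x^3$ preserves the joint distribution of the three strings. If the copying stops $j\ge1$ layers before $v$, then $P_i$ meets $v$ with probability at most $2^{-\min(j,h)}$. If it stops later, $P_i$ misses $v$. Thus $\Pr[v\in P_i]\le1/t+2^{-h}\le2/t$.

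Next condition on all three strings, and suppose that $v\notin P_1\cup P_2\cup P_3$. Any one of $R_1,R_2,R_3$ can meet $v$ only if its window in that layer contains $j\ge1$ fresh bits. For each $j$, this happens for at most two values of $t_3$. The probability is therefore at most $(2/t)\sum_{j\ge1}2^{-j}=2/t$ per path, which proves the claim.

*An inequality for small patterns.* Define the linear functional

$$\Lambda(f)=\mathbb E\Big[f(U)+\sum_{i=1}^3f(Z_i)-(1-\theta)\sum_{i=1}^3f(F_i)\Big].$$

Let $\pi=(A,Q)$ have size at most $d=\lfloor\theta t/8\rfloor$. Let $E_i$ be the event that $A\subseteq F_i$ and $Q\cap U=\emptyset$. By the claim and a union bound over $Q$,

$$\Pr[E_i]\ge(1-\theta)\,\mathbb E\,\pi(F_i).$$

If any $E_i$ holds, then $\pi(U)=1$. If two events $E_a,E_c$ hold and $i$ is the third index, then

$$A\subseteq F_a\cap F_c=P_i\cup(P_a\cap P_c)\subseteq Z_i\subseteq U,$$

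so $\pi(Z_i)=1$. Consequently $\sum_i[E_i]\le\pi(U)+\sum_i\pi(Z_i)$ for every outcome, and $\Lambda(\pi)\ge0$. Larger patterns satisfy $\Lambda(\pi)\ge-3$.

*The size bound.* By (5), $\Lambda(D)\le15\theta$. Also $\Lambda(1)\ge1$, so $\Lambda(D-1+\delta)\le-\theta$. Applying $\Lambda$ to (4) gives

$$\theta\le3\sum_{|\pi|>d}\lambda_\pi\le3\cdot4^{-d}(s+1)N .$$

Hence $s=2^{\Omega(t)}$, on an instance with $O(t^2)$ nodes. ∎

### 5.3 Lower bound for the exact cuts

In the *pebble game* on an acyclic digraph, a pebble may be placed on a node when all its children carry pebbles, and may be removed at any time. We use the following theorem of Paul et al. (1977), stated with their arcs reversed:

> For every large $N_0$, there is an acyclic digraph with at most $N_0$ nodes, each with at most two children, and with a node $\rho$ that cannot be pebbled from the empty configuration using at most $\kappa$ pebbles at a time, where $\kappa=\Omega(N_0/\log N_0)$.

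The functional in the next proof comes from the correspondence between pebbling and Nullstellensatz degree (Buresh-Oppenheim et al., 2002; de Rezende et al., 2021). To make it apply to (4), we attach a network through which dead ends can be merged.

**Theorem 4.** *Let $L=\min\{n,\log_2(1/\delta)\}$, with $L=n$ for $\delta=0$. For all sufficiently large $L$, there are instances with at most $n$ nodes and maximum degree at most $k+2$ whose $\delta$-strong formulations all have size $2^{\Omega(L/\log^2L)}$.*

*Proof.* Let $H_0$ be the digraph above, restricted to the set $V_0$ of nodes reachable from $\rho$. Let $h=\lceil\log_2N_0\rceil$. Form $H$ by adding a copy of $B(h,h)$ and giving each $u\in V_0$ a distinct additional child $u'$ in layer $0$. Then $N=O(N_0\log N_0)$. Apply Lemma 4 to $H$.

*A functional that vanishes on $D$.* A *reversible move* adds or removes a node of $V_0$ whose children in $H_0$ all belong to the current set. Let $\mathcal R$ be the family of sets reachable from $\emptyset$ by reversible moves without exceeding $\kappa$ elements. No member of $\mathcal R$ contains $\rho$.

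The functions $[Q\cap Z=\emptyset]$, for $Q\subseteq I$, form a basis of the functions of $Z$. Define a linear functional $\Lambda$ by giving them the values $[Q\cap V_0\in\mathcal R]$. For $\pi=(A,Q)$, inclusion-exclusion gives

$$\Lambda(\pi)=\sum_{J\subseteq A}(-1)^{|J|}\big[(Q\cup J)\cap V_0\in\mathcal R\big].$$

In particular, $\Lambda(1)=1$ and $|\Lambda(\pi)|\le2^{|\pi|}$. Moreover, $\Lambda(\pi)=0$ in each of the following cases:

- (a) $A$ contains a node outside $V_0$;
- (b) $|\pi|<\kappa$, and some $u\in(A\cap V_0)\cup\{\rho\}$ has all its children in $H_0$ in $Q$.

In case (a), the terms cancel in pairs. They also do so in case (b) with $u\ne\rho$, because adding or removing $u$ is a reversible move. For $u=\rho$, every term is zero, since otherwise one more move would pebble $\rho$.

The event that a given node is a dead end is a pattern of size at most four that satisfies (a) or (b). Therefore $\Lambda(D)=0$.

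*Merging dead ends.* Put $d=\lfloor(\kappa-1)/4\rfloor$. We claim that if $|\pi|\le d$ and $\Lambda(\pi)\ne0$, then $\pi(Z)=1$ for some $Z$ with $D(Z)=1$.

In $B(h,h)$, exactly one path joins each first-layer node to each last-layer node, and each node lies on exactly $2^h$ of these paths. Given a last-layer node $o$, call $u\in V_0$ *blocked* if the path from $u'$ to $o$ meets $Q$. Averaging over the $2^h$ choices of $o$, we can fix one with at most $|Q|\le d$ blocked nodes.

Split $\pi$ according to the membership in $Z$ of all blocked nodes other than $\rho$, and of the children in $H_0$ of all blocked nodes. By linearity, some resulting pattern $\pi'=(A',Q')$ has $\Lambda(\pi')\ne0$. Its size is at most $4d<\kappa$. By (a), $A'\subseteq V_0$. By (b), every blocked node in $A'\cup\{\rho\}$ has a child in $A'$.

Let $Z$ consist of $A'\cup\{\rho\}$ and the paths from $u'$ to $o$ for all unblocked $u\in A'\cup\{\rho\}$. Then $\pi(Z)=1$, and only $o$ can be a dead end. This proves the claim.

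*The size bound.* Evaluating (4) at this $Z$ shows that $\lambda_\pi\le\delta$ whenever $|\pi|\le d$ and $\Lambda(\pi)\ne0$. Since $\sum_\pi2^{|\pi|}\le5^N$, applying $\Lambda$ to (4) gives

$$1-\delta=-\sum_\pi\lambda_\pi\Lambda(\pi)\le\delta\,5^N+2^{-d}(s+1)N .$$

Choose $N_0$ to be a sufficiently small constant multiple of $L/\log L$. The instance then has at most $n$ nodes, $\delta\le6^{-N}$, and $d=\Omega(L/\log^2L)$. For large $L$ we have $\delta(1+5^N)\le1/2$, and hence $s+1\ge2^{d-1}/N$. ∎

## 6 Conclusion

For $k\le2$, the Benders-like cuts of the Collapsed $k$-Core Problem can be replaced by a compact formulation. For every fixed $k\ge3$ they cannot, and the cost of replacing them depends on the tolerance. Up to logarithmic factors, the exponent is $n$ for the exact cuts and $\sqrt n$ for every tolerance from an inverse polynomial to a constant below one. In the latter range, lifting the time-dependent model is essentially optimal among all linear formulations.

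These are worst-case results with large constants, and we make no claim about computational performance. Two questions remain open. First, for tolerances $\delta=2^{-L}$ with $\log n\ll L\ll n$, our bounds place the exponent only between $\sqrt n+L$ and $\sqrt{nL}$, up to logarithmic factors. Second, our hard instances have budgets proportional to $n$, and it would be useful to know whether small budgets permit size $f(b)\,n^{O(1)}$.
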